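# Sharp minimax constants for low-order network interference under Bernoulli assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies estimation of the all-treated-versus-all-control effect from one Bernoulli($p$) experiment on $n$ units. The interference graph is known and has in- and out-degrees at most $d$. Outcomes are polynomials of degree at most $\beta$, bounded by $B$ in coefficient mass or in supremum norm. The minimax mean squared error, with the worst case taken over graphs and outcomes, was known to equal $B^2\min\{1,x\}$ up to factors depending on $(\beta,p)$. Here $x=dA_d/n$, and $A_d$ is the second moment of the score of the SNIPE estimator.

Fix $(\beta,p)$ and let $k$ be the highest interaction order with nonzero Bernoulli contrast, so that $x\asymp d^{k+1}/n$. If $n\to\infty$ and $d^k=o(n)$, the minimax risk over all estimators is shown to be

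$$(1+o(1))\,B^2\,\Phi(x),$$

where $\Phi$ is given explicitly in terms of the minimax risk for a bounded normal mean. This range contains the whole consistent regime and the transition out of it. The two outcome classes have different profiles $\Phi$. Both satisfy $\Phi(x)\sim x$ at zero, so SNIPE is asymptotically minimax, constant included, when $x\to0$. When $d^r\ll n\ll d^{r+1}$ with $1\le r\le k$, the risk converges to a constant given by an extremal problem for polynomials in one variable.

For the supremum-norm class, a closed formula also gives the risk within absolute constants for all $n,d,\beta,p$. It shows that the earlier scale is not uniform in $p$.

## 1 Introduction

How accurately can one Bernoulli experiment on a network estimate the effect of treating everyone rather than no one? For known graphs of degree at most $d$ and polynomial outcomes of degree at most $\beta$, CausalSmith [2026] answered this question up to constants. Write $R_{\ell_1}$ for the minimax risk when each outcome has coefficient mass at most $B$, and $R_\infty$ for the risk when each outcome is bounded by $B$. That paper proves

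$$R_{\ell_1}\asymp_{\beta,p}R_\infty\asymp_{\beta,p}B^2\min\{1,x\},\qquad x=\frac{dA_d}{n},$$

with $A_d$ as in Definition 2 below. It leaves open the exact leading constant over all estimators, and it notes that its constants may degenerate as $p$ varies. The present paper addresses both points.

The main result replaces $\asymp$ by asymptotic equality. Let $\Gamma(T,s)$ be the minimax risk for estimating $\theta\in[-T,T]$ from one $N(\theta,s)$ observation. Let $k=\beta$, except that $k=\beta-1$ when $p=1/2$ and $\beta$ is even. For fixed $(\beta,p)$ and $d^k=o(n)$, Theorem 1 gives

$$R_\infty\sim B^2\,\Gamma(\delta_k,x),\qquad \delta_k=\frac{|(1-p)^k-(-p)^k|}{\max\{p,1-p\}^k},$$

and a different formula for $R_{\ell_1}$. For a fair coin, the formula for $R_\infty$ holds for every sequence $d\le n$. With additive interference, for example, it reads $R_\infty\sim4B^2\,\Gamma(1,d^2/n)$.

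Three further results complete the picture. Theorem 2 places both risks between $B^2x(1-Cx^{1/3})$ and $B^2x$ at every sample size. The constant $C$ is explicit, and for bounded outcomes it is bounded in terms of $p$ alone. Theorem 3 identifies the limiting risk between consecutive thresholds $n\asymp d^r$, for fixed $(\beta,p)$. Theorem 4 determines $R_\infty$ within absolute constants for all parameter values.

The proofs work with the mean outcome under Bernoulli($t$) assignment, which is a polynomial $F(t)$. The estimand is $F(1)-F(0)$. When $n\asymp d^{k+1}$, the Taylor coefficients of $F$ at $p$ of order below $k$ can be estimated consistently. On every admissible graph, the coefficient of order $k$ can be estimated with asymptotically Gaussian error, and the variance of that error can itself be estimated. What remains is a bounded normal mean problem. Priors that attach random signs to outcome functions with values in $\{-1,0,1\}$ show that no estimator does better.

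Section 2 reviews earlier work, Section 3 defines the model, Section 4 states the results, and Section 5 interprets them. The appendices contain all proofs.

## 2 Related work

Cortez-Rodriguez et al. [2023] introduced SNIPE for the low-order model, bounded its variance, and proved a lower bound that does not grow with the degree. The closest work is CausalSmith [2026], which found the matching degree dependence. The complete-block graphs, the normalized score $h_d$, the cosine-squared baseline prior, and the overlap argument giving SNIPE risk at most $B^2x$ are all taken from that paper. Its exact constants concern SNIPE and block-local unbiased linear rules. The constants here concern all estimators.

Without interference, Sudijono et al. [2026] and Hull [2026] characterize the minimax risk for bounded outcomes, and the former obtain its second-order term. The proof of Theorem 2 shares two ingredients with Sudijono et al.: random constant outcomes at the boundary of the range, and a van Trees argument [Gill and Levit, 1995].

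With interference, Kandiros et al. [2026] bound minimax rates under arbitrary neighborhood interference when the design is also optimized. Karwa and Airoldi [2026] give conditions under which the Horvitz–Thompson estimator is rate-optimal among unbiased estimators. Delarue and Lobel [2026] study minimax estimation under a bound on pairwise influence, among linear rules that weight each outcome by the unit's own treatment. These decision problems differ from the one solved here.

Several tools are borrowed. The polynomial $F$ is used for staggered rollouts by Cortez et al. [2022]. Li and Wager [2022] obtain Gaussian limits for related estimators on random graphs of growing degree. Approximation of bounded low-degree functions by functions of few coordinates is due to Dinur et al. [2007]; the derivation below uses the thresholding argument of Eskenazis and Ivanisvili [2022]. Comparing a slice of a symmetric convex set with its central slice is a standard step in optimal recovery [Donoho, 1994].

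## 3 Setup and assumptions

Let $1\le d\le n$, $\beta\ge1$, $p\in(0,1)$ and $B>0$. Potential outcomes are fixed, and risks are expectations over the assignment.

**Assumption 1** (Bernoulli assignment). The treatments $Z_1,\dots,Z_n$ are independent Bernoulli($p$) variables.

**Assumption 2** (Bounded degree). Unit $i$ has a known neighborhood $N_i\subseteq\{1,\dots,n\}$, which may contain $i$. Each $N_i$ has at most $d$ elements, and each unit lies in at most $d$ neighborhoods.

**Assumption 3** (Low-order outcomes). With $z_S=\prod_{j\in S}z_j$,

$$Y_i(z)=\sum_{S\subseteq N_i,\ |S|\le\beta}c_{i,S}\,z_S .$$

For a function $f=\sum_Sc_Sz_S$ of binary variables, put $\|f\|_{\ell_1}=\sum_S|c_S|$ and $\|f\|_\infty=\max_z|f(z)|$. The symbol $\bullet$ stands for either $\ell_1$ or $\infty$.

**Definition 1** (Minimax risks). The estimand is $\tau=n^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$. Set

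$$R_\bullet=\inf_{\hat\tau}\ \sup\ \mathbb E(\hat\tau-\tau)^2 .$$

The supremum is over graphs and outcomes satisfying Assumptions 2 and 3 with $\|Y_i\|_\bullet\le B$ for all $i$. The infimum is over all measurable functions of the graph, $Z$ and $(Y_i(Z))_i$.

Both risks are proportional to $B^2$. Since $\|f\|_\infty\le\|f\|_{\ell_1}$, we have $R_{\ell_1}\le R_\infty$.

**Definition 2** (Contrasts and energy). Put $\bar\beta=\min\{\beta,d\}$, $\bar p=\max\{p,1-p\}$ and $\kappa=(1-\bar p)/\bar p$. Define

$$\Delta_r=(1-p)^r-(-p)^r,\qquad \delta_r=\frac{|\Delta_r|}{\bar p^{\,r}}=1-(-\kappa)^r,\qquad M_r=\frac{\binom dr}{[p(1-p)]^r},$$

$$A_d=\sum_{r=1}^{\bar\beta}\Delta_r^2M_r,\qquad x=\frac{dA_d}n,\qquad x^-=\frac dn\sum_{r=1}^{\bar\beta-1}\Delta_r^2M_r .$$

Let $k$ be the largest $r\le\beta$ with $\Delta_r\ne0$.

Always $A_d\ge M_1\ge4$. For fixed $(\beta,p)$ we have $x\asymp d^{k+1}/n$, and $A_d\sim\Delta_k^2M_k$ as $d\to\infty$. The SNIPE estimator is

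$$\hat\tau^{\rm SNIPE}=\frac1n\sum_iY_i(Z)\sum_{S\subseteq N_i,\ |S|\le\beta}\Delta_{|S|}\prod_{j\in S}\frac{Z_j-p}{p(1-p)} .$$

**Definition 3** (Bounded normal mean). For $T,s\ge0$ and a standard normal variable $G$,

$$\Gamma(T,s)=\inf_g\sup_{|\theta|\le T}\mathbb E\{g(\theta+\sqrt s\,G)-\theta\}^2 .$$

**Definition 4** (Risk profiles). Write a polynomial of degree at most $\beta$ as

$$F(t)=\sum_sF_st^s=\sum_ra_r(F)(t-p)^r .$$

Put $LF=F(1)-F(0)$, $\|F\|_{\ell_1}=\sum_s|F_s|$ and $\|F\|_\infty=\max_{[0,1]}|F|$. Define

$$u_\infty(F)=1,\qquad u_{\ell_1}(F)=1-\sum_s|F_s|(1-p^s).$$

Let $\mathcal F_{\bullet,r}$ be the set of such $F$ that satisfy $\|F\|_\bullet\le1$ and are divisible by $(t-p)^r$. Then set

$$T_{\bullet,r}=\max_{F\in\mathcal F_{\bullet,r}}LF,\qquad \Phi_\bullet(x)=\max_{F\in\mathcal F_{\bullet,k}}\Gamma\big(|LF|,\ x\,u_\bullet(F)\big).$$

The function $u_\bullet$ is even and concave, and it takes values in $[p^\beta,1]$ on the unit ball. The set $\mathcal F_{\bullet,k}$ has dimension one if $k=\beta$ and dimension two otherwise.

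### 3.1 Discussion of the assumptions

The design, the two classes and the estimators allowed are those of CausalSmith [2026]. No regularity of the graph beyond Assumption 2 is required, and estimators may be biased or nonlinear.

## 4 Main results

| Result | Range | Precision |
|---|---|---|
| Theorem 1 | fixed $(\beta,p)$ and $d^k=o(n)$ | factor $1+o(1)$ |
| Theorem 2 | all parameters; informative for small $x$ | explicit relative error |
| Theorem 3 | fixed $(\beta,p)$ and $d^r\ll n\ll d^{r+1}$, $1\le r\le k$ | exact limit |
| Theorem 4 | all parameters | absolute constants for $R_\infty$ |

**Theorem 1** (Exact asymptotic risk). *Fix $\beta$, $p$ and $\bullet\in\{\ell_1,\infty\}$. If $n\to\infty$ and $d=d_n$ satisfies $d^k/n\to0$, then*

$$\frac{R_\bullet}{B^2\,\Phi_\bullet(x)}\longrightarrow1 .$$

*For $p=1/2$ and $\bullet=\infty$, this holds for every sequence $1\le d\le n$. The profiles have the following properties.*

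- *(Bounded outcomes.) $\Phi_\infty(x)=\Gamma(\delta_k,x)$.*
- *(Coefficient mass.) If $k=\beta$, then with $\gamma=1-\{2p/(1+p)\}^\beta$,*
$$\Phi_{\ell_1}(x)=\max_{0\le\lambda\le1}\Gamma\Big(\frac{\lambda|\Delta_\beta|}{(1+p)^\beta},\ (1-\gamma\lambda)\,x\Big).$$
- *(Endpoints.) $\Phi_\bullet(x)/x\to1$ as $x\to0$, and $\Phi_\bullet(x)\to T_{\bullet,k}^2>0$ as $x\to\infty$.*

The behavior near $x=0$ has a finite-sample form.

**Theorem 2** (Leading constant). *For all $n,d,\beta,p,B$,*

$$B^2x\,\big\{1-9(H_\bullet^2x)^{1/3}\big\}\le R_\bullet\le B^2x,$$

*and SNIPE has worst-case risk at most $B^2x$. With maxima over $1\le r\le\beta$ such that $\Delta_r\ne0$, the constants are*

$$H_{\ell_1}=\max_r\frac{(1+p)^r}{|\Delta_r|},\qquad H_\infty=\max_r\frac1{\delta_r}\le\begin{cases}1/2,&p=1/2,\\ 1/|2p-1|,&p\ne1/2.\end{cases}$$

For bounded outcomes and fixed $p$, SNIPE is therefore asymptotically minimax whenever $x\to0$, even if $\beta$ grows with $n$. This includes $\beta=d$, which is arbitrary neighborhood interference and makes SNIPE the Horvitz–Thompson estimator.

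**Theorem 3** (Plateaus). *Fix $\beta$, $p$ and $1\le r\le k$. If $d^r/n\to0$ and $d^{r+1}/n\to\infty$, then $R_\bullet/B^2\to T_{\bullet,r}^2$.*

The last result lets all parameters vary together.

**Theorem 4** (Absolute constants). *Let*

$$\Psi=\min\big\{1,\ x,\ x^-+\delta_{\bar\beta}^2\big\}.$$

*For all $n,d,\beta,p,B$,*

$$\frac{B^2\Psi}{2400}\le R_\infty\le4B^2\Psi,\qquad \frac{B^2\Psi}{2400\cdot9^{\bar\beta}}\le R_{\ell_1}\le4B^2\Psi .$$

## 5 Discussion and extensions

The two classes have the same leading constant as $x\to0$, but their profiles differ. Under the coefficient-mass bound, mass spent on treatment effects is unavailable for baseline outcomes. A wider range of effects then comes with less noise, which is the trade-off in the maximum over $\lambda$. For $\beta=1$, $p=1/2$ and $\sqrt n\ll d\ll n$, the limiting risks are $4B^2/9$ for coefficient mass and $4B^2$ for bounded outcomes.

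The constant branch of $\min\{1,x\}$ can hide several levels. Take bounded outcomes, $\beta=2$ and $p=1/3$. Then $T_{\infty,2}=3/4$, while $T_{\infty,1}=2$ is attained by $F(t)=-1+\frac72t-\frac32t^2$. Hence

$$R_\infty/B^2\longrightarrow\begin{cases}0,&d\ll n^{1/3},\\ 9/16,&n^{1/3}\ll d\ll n^{1/2},\\ 4,&n^{1/2}\ll d\ll n.\end{cases}$$

The third entry of $\Psi$ corresponds to leaving the highest order unestimated and accepting bias $B\delta_{\bar\beta}$. It can change the rate. For $\beta=2$, $p=\frac12+d^{-1/4}$ and $n\asymp d^{5/2}$, one has $x\asymp1$, yet both risks are of order $B^2n^{-1/5}$. So the scale $B^2\min\{1,x\}$ cannot hold uniformly in $p$.

For $d=1$, $p=1/2$ and bounded outcomes, the relative error in Theorem 2 is $9n^{-1/3}$. This matches in order the exact correction found by Sudijono et al. [2026] without interference.

### 5.1 Limitations and future work

Exact constants are not obtained at the thresholds $n\asymp d^r$ with $1\le r\le k$, except for bounded outcomes and a fair coin. These thresholds lie beyond the range of consistent estimation, and Theorem 4 still applies to them. The coefficient-mass lower bound in Theorem 4 depends on $\beta$. When $x$ has a finite positive limit, the nearly minimax estimator is built by a compactness argument, and its computation is not studied. All risks are worst cases over graphs under the Bernoulli design.

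# Appendices

## A Proofs and auxiliary lemmas

By scaling, take $B=1$. The letter $C$ denotes constants depending only on $(\beta,p)$. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the Bernoulli law, for which

$$X_S=\prod_{j\in S}\frac{Z_j-p}{\sqrt{p(1-p)}}$$

is an orthonormal basis. The published results (P1)–(P5) are stated in Appendix B.

Let $\mathcal P_d$ be the space of polynomials of degree at most $\bar\beta$ on $\{0,1\}^d$, and put $Lf=f(\mathbf 1)-f(\mathbf 0)$. For $0\le r\le\bar\beta$, define

$$e_r(z)=\binom dr^{-1}\sum_{|S|=r}\prod_{j\in S}(z_j-p),\qquad \sigma_r(z)=\binom dr^{-1}\sum_{|S|=r}z_S .$$

The $e_r$ are orthogonal, and

$$\|e_r\|_2^2=1/M_r,\qquad Le_r=\Delta_r,\qquad \|e_r\|_\infty\le\bar p^{\,r},\qquad \|e_r\|_{\ell_1}\le(1+p)^r. \tag{1}$$

Expanding the products gives $e_r=\sum_s\binom rs(-p)^{r-s}\sigma_s$. So a polynomial $F$ of degree at most $\bar\beta$ has the lift

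$$h_F:=\sum_ra_r(F)e_r=\sum_sF_s\sigma_s,\qquad Lh_F=LF,\qquad \|h_F\|_{\ell_1}=\|F\|_{\ell_1}. \tag{2}$$

Comparing the sampling of $s$ coordinates with and without replacement gives

$$|\sigma_s(z)-\sigma_1(z)^s|\le s^2/d. \tag{3}$$

The first lemma is a weighted form of the overlap argument of CausalSmith [2026].

**Lemma 1** (Weighted overlap). *Let $U_\alpha$ depend only on the coordinates in $I_\alpha$, and let $w_\alpha\ge0$. Then*

$$\operatorname{Var}\Big(\sum_\alpha w_\alpha U_\alpha\Big)\le\Big(\max_j\sum_{\alpha:\,j\in I_\alpha}w_\alpha\Big)\sum_\alpha w_\alpha\operatorname{Var}U_\alpha .$$

*Proof.* Fix $S\neq\varnothing$ and $j\in S$. The coefficient $\mathbb E[U_\alpha X_S]$ vanishes unless $j\in I_\alpha$. By Cauchy–Schwarz,

$$\Big(\sum_\alpha w_\alpha\mathbb E[U_\alpha X_S]\Big)^2\le\Big(\sum_{\alpha:\,j\in I_\alpha}w_\alpha\Big)\sum_\alpha w_\alpha\big(\mathbb E[U_\alpha X_S]\big)^2 .$$

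Sum over $S\ne\varnothing$. ∎

In upper bounds we may assume $|N_i|=d$ for all $i$. To arrange this, the analyst fills each neighborhood with auxiliary Bernoulli($p$) coordinates that belong to no other neighborhood and affect no outcome. By Jensen's inequality, averaging an estimator over these coordinates does not increase its risk.

Write $Y_i=Y_i(Z)$. The *response curve* of a model is

$$F(t)=\frac1n\sum_i\sum_Sc_{i,S}\,t^{|S|}.$$

It is the mean outcome under Bernoulli($t$) assignment. Hence $\deg F\le\bar\beta$, $\|F\|_\bullet\le1$, and $\tau=LF=\sum_r\Delta_ra_r(F)$.

**Lemma 2** (Taylor coefficients). *Let $\hat a_r=n^{-1}\sum_iY_iM_re_r(Z_{N_i})$ for $0\le r\le\bar\beta$. In either class, $\mathbb E\hat a_r=a_r(F)$, and for all real $\lambda_r$,*

$$\operatorname{Var}\Big(\sum_r\lambda_r\hat a_r\Big)\le\frac dn\sum_r\lambda_r^2M_r .$$

*Proof.* Write $Y_i=\sum_Sb_{i,S}\prod_{j\in S}(Z_j-p)$. Both $a_r(F)$ and $\mathbb E\hat a_r$ equal $n^{-1}\sum_i\sum_{|S|=r}b_{i,S}$. The variance bound follows from Lemma 1, $|Y_i|\le1$ and (1). ∎

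The next lemma describes the error of $\hat a_k$ on an arbitrary graph. For $d\ge\beta$, put

$$\xi_i=\sqrt{M_k}\,e_k(Z_{N_i})=\binom dk^{-1/2}\sum_{S\subseteq N_i,\,|S|=k}X_S,\qquad K_{il}=\mathbb E\,\xi_i\xi_l=\frac{\binom{|N_i\cap N_l|}k}{\binom dk},$$

$$W=\frac1{\sqrt{nd}}\sum_i(Y_i\xi_i-\mathbb E\,Y_i\xi_i),\qquad \hat u=\frac1{nd}\sum_{i,l}K_{il}Y_iY_l,\qquad u_n=\mathbb E\hat u .$$

Then $\hat a_k-a_k(F)=\sqrt{dM_k/n}\;W$, and $\hat u$ is observable.

**Lemma 3** (Gaussian error with estimable variance). *Fix $(\beta,p)$ and take any sequence of models in class $\bullet$ with $d\to\infty$ and $d/n\to0$. Then:*

*(a) $0\le u_n\le u_\bullet(F)$ and $\operatorname{Var}\hat u\le2d/n$;*

*(b) $\mathbb EW^2-u_n\to0$;*

*(c) if $u_n\to u$, then $W$ converges in law to $N(0,u)$.*

*Proof.* **Step 1 (part (a)).** The matrix $K$ is positive semidefinite with nonnegative entries. Each $k$-subset of $N_i$ lies in at most $d$ neighborhoods, so $\sum_lK_{il}\le d$. Therefore $0\le\hat u\le n^{-1}\sum_iY_i^2\le1$. In the coefficient-mass class,

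$$\mathbb EY_i^2\le\mathbb E|Y_i|\le\sum_S|c_{i,S}|\,p^{|S|}\le1-\sum_S|c_{i,S}|(1-p^{|S|}).$$

Averaging over $i$ and using the triangle inequality gives $u_n\le u_{\ell_1}(F)$.

Now apply Lemma 1 to the products $Y_iY_l$ with weights $K_{il}$. The weights sum to at most $nd$, and those involving a given coordinate sum to at most $2d^2$. Thus $\operatorname{Var}\hat u\le2d/n$.

**Step 2 (approximation by few coordinates).** Write $Y_i=\sum_Sy_SX_S$. Its multilinear extension is bounded by one on $[0,1]^{N_i}$. Apply (P2) to $\varepsilon\mapsto Y_i(p\mathbf 1+(1-\bar p)\varepsilon)$, whose coefficients are $\kappa^{|S|/2}y_S$. This gives

$$\sum_S|y_S|^q\le C,\qquad q=\frac{2\beta}{\beta+1}<2 .$$

For $\zeta>0$, let $J_i$ be the union of the sets $S$ with $|y_S|>\zeta$, and put $\tilde Y_i=\mathbb E[Y_i\mid Z_{J_i}]$. Then $|J_i|\le C\zeta^{-q}$ and $\|Y_i-\tilde Y_i\|_2^2\le C\zeta^{2-q}$. So for every $\eta>0$ there is $Q=Q(\eta,\beta,p)$ such that, for a suitable $\zeta$,

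$$|J_i|\le Q,\qquad \|Y_i-\tilde Y_i\|_2\le\eta,\qquad |\tilde Y_i|\le1 .$$

**Step 3 (part (b)).** For a set $J$ of coordinates, let $\xi_i^J$ be $\xi_i$ with the terms $X_S$ meeting $J$ deleted. Then $\|\xi_i-\xi_i^J\|_2^2\le k|J|/d$. Put

$$\tilde W_i=\tilde Y_i\,\xi_i^{J_i},\qquad \tilde W=(nd)^{-1/2}\sum_i\tilde W_i .$$

Each $\tilde W_i$ has mean zero. Hölder's inequality and (P1) give $\|Y_i\xi_i-\tilde W_i\|_2\le C\eta+\sqrt{kQ/d}$. By Lemma 1, $\|W-\tilde W\|_2$ obeys the same bound, and $\|W\|_2,\|\tilde W\|_2\le1$.

Fix $(i,l)$ and let $J=J_i\cup J_l$. By independence,

$$\mathbb E[\tilde Y_i\tilde Y_l\,\xi_i^J\xi_l^J]=\mathbb E[\tilde Y_i\tilde Y_l]\ \mathbb E[\xi_i^J\xi_l^J].$$

Restoring the deleted terms, one factor at a time, yields

$$\big|\mathbb E[\tilde W_i\tilde W_l]-K_{il}\,\mathbb E[\tilde Y_i\tilde Y_l]\big|\le4\sqrt{2kQ/d}.$$

The left side is zero if $J_i\cap N_l=J_l\cap N_i=\varnothing$. Indeed, in that case $\xi_i^J=\xi_i^{J_i}$, $\xi_l^J=\xi_l^{J_l}$, and $J$ misses $N_i\cap N_l$. By Assumption 2, at most $2Qnd$ ordered pairs violate this condition. Hence

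$$\mathbb E\tilde W^2=\frac1{nd}\sum_{i,l}K_{il}\,\mathbb E[\tilde Y_i\tilde Y_l]+O(Q^{3/2}d^{-1/2}).$$

The first term on the right is within $2\eta$ of $u_n$. So $\limsup|\mathbb EW^2-u_n|\le C\eta$, and $\eta$ is arbitrary.

**Step 4 (part (c)).** If $u=0$, use (b). Otherwise, order the coordinates. Let $D_{ij}$ be the part of the expansion of $Y_i\xi_i$ formed by the $X_S$ with $\max S=j$. It has degree at most $2\beta$, depends only on $Z_{N_i}$, and vanishes unless $j\in N_i$. Also $\sum_j\mathbb ED_{ij}^2\le1$.

The variables $D_j=\sum_iD_{ij}$ are martingale differences with sum $\sqrt{nd}\,W$. They satisfy $\mathbb ED_j^2\le d^2$ and $\sum_j\mathbb ED_j^2\le nd$. By (P1),

$$\sum_j\mathbb ED_j^4\le Cnd^3. \tag{4}$$

Let $\Sigma=\sum_jD_j^2$, and let a superscript $v$ indicate that coordinate $v$ has been resampled. Then

$$\Sigma-\Sigma^v=\sum_{i:\,v\in N_i}\ \sum_{j\in N_i}(D_j+D_j^v)(D_{ij}-D_{ij}^v).$$

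Apply Cauchy–Schwarz to both sums, and then Hölder's inequality and (P1) to each resulting product of two squares:

$$\mathbb E(\Sigma-\Sigma^v)^2\le Cd\sum_i\Big(\sum_{j\in N_i}\mathbb ED_j^2\Big)\Big(\sum_j\mathbb E(D_{ij}-D_{ij}^v)^2\Big).$$

For $f$ of degree at most $2\beta$, the orthonormal expansion gives $\sum_v\mathbb E(f-f^v)^2\le4\beta\,\mathbb Ef^2$. Summing over $v$ and using (P3),

$$\operatorname{Var}\Sigma\le Cd\sum_i\sum_{j\in N_i}\mathbb ED_j^2\le Cnd^3 .$$

Since $\mathbb E\Sigma/(nd)=\mathbb EW^2\to u$ and $d/n\to0$, it follows that $\Sigma/(nd)\to u$ in probability. By (4), $\mathbb E\max_jD_j^2/(nd)\to0$. Now (P4) applies. ∎

All lower bounds use the following *block experiment*. Form $m=\lfloor n/d\rfloor$ disjoint complete blocks of size $d$, and put

$$\rho=md/n\ge\max\{1/2,\ 1-d/n\}.$$

All units of block $b$ share one outcome function $f_b\in\mathcal P_d$ with $\|f_b\|_\bullet\le1$. The remaining units have outcome zero, and their assignments can be averaged out of any estimator. Write $\mathbf Z_b$ for the assignments in block $b$. The data are the pairs $(\mathbf Z_b,y_b)$ with $y_b=f_b(\mathbf Z_b)$, and

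$$\tau=\frac\rho m\sum_bLf_b .$$

The Bayes risk of any prior on $(f_b)$ is a lower bound for $R_\bullet$.

Put $\varphi(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$, so that $\int\varphi^2=1$ and $\int(\varphi')^2=\pi^2/4$. The next lemma applies the baseline prior of CausalSmith [2026] in an arbitrary direction.

**Lemma 4** (Two-point bound). *Let $h\in\mathcal P_d$ be nonzero with $\|h\|_\bullet\le1$. For $0<\lambda<1$,*

$$R_\bullet\ge\rho^2\lambda^2(Lh)^2\Big\{1-\frac{\pi^2m\lambda^2\|h\|_2^2}{(1-\lambda)^2}\Big\}. \tag{5}$$

*Consequently,*

$$340\,R_\bullet\ge(Lh)^2\min\Big\{1,\ \frac d{n\|h\|_2^2}\Big\}. \tag{6}$$

*Proof.* Draw $U_b$ independently with density $\varphi^2$. Set $f_b=(1-\lambda)U_b\pm\lambda h$, with one fair sign common to all blocks. Then $\tau=\pm\rho\lambda Lh$. If $P_\pm$ are the two densities of the data, the Bayes risk is

$$(\rho\lambda Lh)^2\int\frac{2P_+P_-}{P_++P_-}\ \ge\ (\rho\lambda Lh)^2\Big(\int\sqrt{P_+P_-}\Big)^2,$$

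by Cauchy–Schwarz. Because $\int\{\varphi(t-a)-\varphi(t+a)\}^2dt\le\pi^2a^2$, the Hellinger affinity $\alpha$ of one block satisfies

$$1-\alpha\le\frac{\pi^2\lambda^2\|h\|_2^2}{2(1-\lambda)^2}.$$

Then $\alpha^{2m}\ge1-2m(1-\alpha)$ gives (5).

For (6), put $y=\sqrt m\,\|h\|_2$ and $\lambda=(1+\sqrt2\,\pi y)^{-1}$. The braces in (5) equal $1/2$, and $\lambda^{-2}\le2(1+2\pi^2)\max\{1,y^2\}$. Finally, use $\rho\ge1/2$, $m\le n/d$ and $16(1+2\pi^2)<340$. ∎

Sharp constants need a second prior. Call the monomials in $\mathcal P_d$ the *$\ell_1$-atoms*. Call the $\pm1$-valued functions of at most $\bar\beta$ coordinates the *$\infty$-atoms*. Every $\bullet$-atom lies in the $\bullet$-unit ball of $\mathcal P_d$ and takes values in $\{-1,0,1\}$. The constant $1$ is an atom of both kinds.

A function of $r$ coordinates with values in $[-1,1]$ is a convex combination of $\pm1$-valued functions of those coordinates. Hence

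$$e_r/\bar p^{\,r}\ \text{ is a convex combination of }\infty\text{-atoms}. \tag{7}$$

**Lemma 5** (Random-sign prior). *Take a finite list of atoms $f^\alpha$, probabilities $\mu_\alpha$, and numbers $|\nu_\alpha|\le\mu_\alpha$. Put*

$$h=\sum_\alpha\nu_\alpha f^\alpha,\qquad w=\sum_\alpha\mu_\alpha(f^\alpha)^2 .$$

*Given $\theta\in[-1,1]$, let the $f_b$ be independent, choosing $\pm f^\alpha$ with probability $(\mu_\alpha\pm\theta\nu_\alpha)/2$. Then*

$$\Pr\nolimits_\theta(y_b=\pm1\mid\mathbf Z_b=z)=\frac{w(z)\pm\theta h(z)}2,\qquad \Pr\nolimits_\theta(y_b=0\mid\mathbf Z_b=z)=1-w(z).$$

*Moreover, $\mathbb E_\theta\tau=\rho\theta Lh$ and $\operatorname{Var}_\theta\tau\le4/m$.*

*Proof.* Checking the three possible values of $f^\alpha(z)$ shows that index $\alpha$ contributes $\{\mu_\alpha f^\alpha(z)^2\pm\theta\nu_\alpha f^\alpha(z)\}/2$ to the probability of $y_b=\pm1$. The last two claims follow from $\mathbb E_\theta f_b=\theta h$ and $|Lf_b|\le2$. ∎

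## B Verification note

The proofs have not been machine-checked. Apart from textbook analysis and probability, they use the following published results.

**(P1)** Hypercontractivity [O'Donnell, 2014, Chapter 10]. A polynomial $f$ of degree at most $D$ in independent Bernoulli($p$) variables satisfies $\|f\|_4\le C_{D,p}\|f\|_2$.

**(P2)** Bohnenblust–Hille inequality [Defant et al., 2019]. If $f:\{-1,1\}^d\to[-1,1]$ has degree at most $\beta$, its Fourier–Walsh coefficients satisfy $\sum_S|\hat f(S)|^{2\beta/(\beta+1)}\le C_\beta$, independently of $d$.

**(P3)** Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1]. A square-integrable function of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_v\mathbb E(f-f^v)^2$, where $f^v$ has coordinate $v$ resampled.

**(P4)** Martingale central limit theorem [Hall and Heyde, 1980, Theorem 3.2 and the remarks after it]. Suppose a martingale difference array has $\mathbb E\max_jD_{n,j}^2\to0$ and $\sum_jD_{n,j}^2\to u$ in probability, for a constant $u>0$. Then $\sum_jD_{n,j}$ converges in law to $N(0,u)$.

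**(P5)** Bounded normal mean [Casella and Strawderman, 1981; Donoho et al., 1990; Johnstone, 2019, Chapter 4]. The function $\Gamma$ is continuous and nondecreasing in each argument. It satisfies $\Gamma(cT,c^2s)=c^2\Gamma(T,s)$ for $c>0$, and $\Gamma(T,s)\le\min\{T^2,s\}$. For $T>0$, $\Gamma(T,s)\sim s$ as $s\to0$, and $\Gamma(T,s)\to T^2$ as $s\to\infty$. For $T,s>0$, some finitely supported prior has Bayes risk $\Gamma(T,s)$, and its posterior mean is a bounded continuous minimax rule.

## C Proofs of the main results

### Proof of Theorem 1

Step 4 uses Theorems 2 and 3, whose proofs do not depend on this one.

**Step 1 (the profiles).** If $k=\beta$, every $F\in\mathcal F_{\bullet,k}$ has the form $a(t-p)^\beta$. For this polynomial,

$$LF=a\Delta_\beta,\qquad \|F\|_\infty=|a|\bar p^{\,\beta},\qquad \|F\|_{\ell_1}=|a|(1+p)^\beta,\qquad \sum_s|F_s|p^s=|a|(2p)^\beta .$$

These identities give both formulas. If $k<\beta$, then $p=1/2$ and $\delta_k=2$. The bound $|LF|\le2\|F\|_\infty$ is attained by $(2t-1)^k$, so the formula for $\Phi_\infty$ holds again.

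By (P5), $\Phi_\bullet$ is continuous, positive on $(0,\infty)$, and at most $x$. Since $u_\bullet\ge p^\beta$, it tends to $T_{\bullet,k}^2>0$ at infinity. Take $F\in\mathcal F_{\bullet,k}$ with $LF>0$. For $0<\lambda<1$ we have $u_\bullet(\lambda F)\ge1-\lambda$, so $\liminf_{x\to0}\Phi_\bullet(x)/x\ge1-\lambda$. This proves the endpoint claims.

In Steps 2 and 3, assume $x\to x_0\in(0,\infty)$. Then $d\to\infty$, $m\asymp d^k$, $\rho\to1$, and $\Delta_k^2M_k/m\to x_0$.

**Step 2 (upper bound).** Over polynomials of degree at most $\beta$, consider the compact set and the map

$$\mathcal K=\{(F,u):\|F\|_\bullet\le1,\ 0\le u\le u_\bullet(F)\},\qquad \chi(F,u)=\big(a_0(F),\dots,a_{k-1}(F),u\big).$$

Fix $y\in\chi(\mathcal K)$, with last coordinate $u$. Let $F^+$ and $F^-$ maximize and minimize $L$ on the fiber $\mathcal K\cap\chi^{-1}(y)$. Then $F^\circ=(F^+-F^-)/2$ lies in $\mathcal F_{\bullet,k}$. Since $u_\bullet$ is even and concave, $u_\bullet(F^\circ)\ge u$.

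On the fiber, $LF$ lies in an interval of half-length $LF^\circ$. Translating the minimax rule of (P5) gives a bounded continuous $g_y$ such that, on the fiber,

$$r_y(F,u):=\mathbb E\{g_y(LF+\sqrt{x_0u}\,G)-LF\}^2\le\Gamma(LF^\circ,x_0u)\le\Phi_\bullet(x_0).$$

If $u=0$ or $LF^\circ=0$, take $g_y$ to be projection onto the interval.

Fix $\eta>0$. The function $r_y$ is continuous on all of $\mathcal K$. So the set $\{r_y\ge\Phi_\bullet(x_0)+\eta\}$ is compact, and its image under $\chi$ omits $y$. Thus $y$ has an open neighborhood $O_y$ with $r_y<\Phi_\bullet(x_0)+\eta$ on $\mathcal K\cap\chi^{-1}(O_y)$.

Choose a finite subcover $(O_{y_l})$ of $\chi(\mathcal K)$. Choose continuous functions $\psi_l:\mathbb R^{k+1}\to[0,1]$ that vanish off $O_{y_l}$ and sum to one on $\chi(\mathcal K)$. Define

$$\hat\chi=(\hat a_0,\dots,\hat a_{k-1},\hat u),\qquad \tilde\tau=\sum_{r\le k}\Delta_r\hat a_r,\qquad \hat\tau=\sum_l\psi_l(\hat\chi)\,g_{y_l}(\tilde\tau).$$

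Take any sequence of models, with response curves $F^{(n)}$. By Lemma 3(a), $(F^{(n)},u_n)\in\mathcal K$. So every subsequence has a further subsequence along which this pair converges to some $(F,u)\in\mathcal K$. Along it, Lemmas 2 and 3 show that $\hat\chi\to\chi(F,u)$ in probability, and that $\tilde\tau$ converges in law to $LF+\sqrt{x_0u}\,G$. Also $\tau\to LF$.

The functions $\psi_l$ and $g_{y_l}$ are bounded and continuous, so the risk of $\hat\tau$ converges along this subsequence. By convexity of the square, its limit is at most

$$\sum_l\psi_l(\chi(F,u))\,r_{y_l}(F,u)\le\Phi_\bullet(x_0)+\eta .$$

The models and $\eta$ were arbitrary. Hence $\limsup R_\bullet\le\Phi_\bullet(x_0)$.

**Step 3 (lower bound).** Apply Lemma 5 with $h=h_F$, chosen as follows.

- For $\bullet=\infty$, take $F=\pm(t-p)^k/\bar p^{\,k}$ with $LF=\delta_k$. Let $\mu=\nu$ be the convex weights supplied by (7). Then $w\equiv1$.
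- For $\bullet=\ell_1$, take any $F\in\mathcal F_{\ell_1,k}$ with $LF>0$ and $\|F\|_{\ell_1}<1$. Use the monomials $z_S$ with $\nu_S=F_{|S|}/\binom d{|S|}$. Set $\mu_S=|\nu_S|$ for $S\ne\varnothing$, and $\mu_\varnothing=1-\sum_{s\ge1}|F_s|>|F_0|$. Then $w=\mu_\varnothing+\sum_{s\ge1}|F_s|\sigma_s$.

In both cases $w$ is bounded below by a positive constant. By (3) and the law of large numbers, $w\to u:=u_\bullet(F)$ in $L^2$. Since $LF=a_k(F)\Delta_k$,

$$m\|h\|_2^2=m\sum_{r\ge k}\frac{a_r(F)^2}{M_r}\longrightarrow\frac{(LF)^2}{x_0}.$$

The likelihood ratio of parameter $\theta$ against parameter $0$ is

$$\Lambda_\theta=\prod_b(1+\theta\zeta_b),\qquad \zeta_b=\frac{y_b\,h(\mathbf Z_b)}{w(\mathbf Z_b)} .$$

Under $\theta=0$ the $\zeta_b$ are independent, identically distributed and centered. By (P1), $\mathbb E_0\zeta_b^4=\mathbb E[h^4/w^3]=O(m^{-2})$. Again by (P1),

$$\big|\mathbb E_0\zeta_b^2-\|h\|_2^2/u\big|\le\|h\|_4^2\,\|1/w-1/u\|_2=o(1/m).$$

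So $m\,\mathbb E_0\zeta_b^2\to I:=(LF)^2/(x_0u)$. By Lyapunov's theorem, $\sum_b\zeta_b$ converges in law to $\sqrt I\,G$. The fourth-moment bound also gives $\sum_b\zeta_b^2\to I$ and $\max_b|\zeta_b|\to0$ in probability.

Expanding logarithms, any finite family of the $\Lambda_\theta$ converges jointly in law to $\exp(\theta\sqrt I\,G-\theta^2I/2)$. These are the likelihood ratios of one $N(\theta,1/I)$ observation.

Draw $\theta$ from the finitely supported least favourable prior $\varpi$ for $\Gamma(1,1/I)$. The Bayes risk for estimating $\theta$ from the blocks is

$$\mathcal B_m=\mathbb E_0\min_{|a|\le1}\sum_\theta\varpi(\theta)\Lambda_\theta(a-\theta)^2 .$$

The integrand is nonnegative and continuous in $(\Lambda_\theta)$, so $\liminf\mathcal B_m\ge\Gamma(1,1/I)$. By Lemma 5 and the triangle inequality in $L^2$,

$$\sqrt{R_\bullet}\ge\rho\,LF\sqrt{\mathcal B_m}-2/\sqrt m .$$

Therefore

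$$\liminf R_\bullet\ge(LF)^2\,\Gamma(1,1/I)=\Gamma\big(LF,\ x_0u_\bullet(F)\big).$$

For $\bullet=\infty$ the right side is $\Phi_\infty(x_0)$. For $\bullet=\ell_1$, its supremum over the allowed $F$ is $\Phi_{\ell_1}(x_0)$, by symmetry and continuity.

**Step 4 (all sequences).** It suffices to treat subsequences along which $x\to x_0\in[0,\infty]$. Steps 2 and 3 cover $0<x_0<\infty$. Theorem 2 and Step 1 cover $x_0=0$. Theorem 3 with $r=k$ and Step 1 cover $x_0=\infty$.

Only the last case uses the hypothesis $d^k/n\to0$. Suppose instead that $p=1/2$, $\bullet=\infty$ and $x\to\infty$. Put $d'=\min\{d,\lfloor n^{2/(2k+1)}\rfloor\}$. Theorem 3 with $r=k$ shows that the risk at degree $d'$ tends to $\delta_k^2=4$. The risk is nondecreasing in the degree bound, and the zero estimator has risk at most $4$. So $R_\infty\to4$, which is also the limit of $\Phi_\infty(x)$. ∎

### Proof of Theorem 2

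**Step 1 (upper bound and $H_\infty$).** By Lemma 2, $\sum_r\Delta_r\hat a_r$ is unbiased with variance at most $x$. Its average over the auxiliary coordinates is SNIPE. For $p=1/2$, every nonzero $\delta_r$ equals $2$. For $p\ne1/2$ and $r\ge1$, we have $\delta_r\ge1-\kappa^2\ge|2p-1|$. This bounds $H_\infty$.

**Step 2 (the prior).** Write $H=H_\bullet$, and note that $H\ge1/2$. Put $t=(H^2x)^{1/3}$. We may assume $t<1/9$. Set $\varepsilon=2t$.

The function $h_d=A_d^{-1}\sum_r\Delta_rM_re_r$ has $Lh_d=1$ and $\|h_d\|_2^2=1/A_d$. It is a convex combination of the functions $e_r/\Delta_r$ with $\Delta_r\ne0$, with weights $\Delta_r^2M_r/A_d$. By (1) and (7), $h_d/H$ is a linear combination of $\bullet$-atoms with total absolute weight at most one.

Multiply these weights by $\varepsilon$ to obtain $\nu_\alpha$, and set $\mu_\alpha=|\nu_\alpha|$. Give the remaining probability, which is at least $1-\varepsilon$, to an extra copy of the atom $1$ with $\nu=0$. In Lemma 5 we then have

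$$h=\frac\varepsilon H\,h_d,\qquad Lh=\frac\varepsilon H,\qquad w-|h|\ge1-\varepsilon,\qquad \mathbb E_\theta|Lf_b|\le2\varepsilon .$$

Draw $\theta$ with density $\varphi^2$.

**Step 3 (the score).** The logarithmic derivative in $\theta$ of the joint density of $\theta$ and the data is

$$\mathcal S=\frac{2\varphi'(\theta)}{\varphi(\theta)}+\sum_bs_b,\qquad s_b=\frac{y_b\,h(\mathbf Z_b)}{w(\mathbf Z_b)+\theta y_b\,h(\mathbf Z_b)} .$$

Given $\theta$, the blocks are independent, and Lemma 5 gives

$$\mathbb E_\theta s_b=0,\qquad |s_b|\le\frac{|h(\mathbf Z_b)|}{1-\varepsilon},\qquad \mathbb E_\theta s_b^2\le\frac{\|h\|_2^2}{1-\varepsilon}.$$

Since $m/A_d\le1/x$,

$$\mathbb E\mathcal S^2\le\pi^2+\frac{(Lh)^2}{x(1-\varepsilon)} .$$

The data take finitely many values and $\varphi(\pm1)=0$. Hence $\mathbb E[\hat\tau\mathcal S]=0$ for every estimator $\hat\tau$. Integration by parts and conditional independence give

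$$\mathbb E[\tau\mathcal S]=-\rho Lh+\rho\,\mathbb E[(Lf_1)\,s_1].$$

The function $f_1$ is independent of $\mathbf Z_1$, and $\|h\|_2=Lh/\sqrt{A_d}\le Lh/2$. Therefore

$$\big|\mathbb E[(Lf_1)\,s_1]\big|\le\frac{2\varepsilon\|h\|_2}{1-\varepsilon}\le\frac{\varepsilon\,Lh}{1-\varepsilon},$$

and so $\mathbb E[(\hat\tau-\tau)\mathcal S]\ge\rho\,Lh\,(1-2\varepsilon)/(1-\varepsilon)$.

**Step 4 (conclusion).** By Cauchy–Schwarz,

$$R_\bullet\ge x\,\rho^2\,\frac{(1-2\varepsilon)^2}{1-\varepsilon}\Big(1+\frac{\pi^2H^2x}{\varepsilon^2}\Big)^{-1}.$$

Here $\rho^2\ge1-2d/n\ge1-x/2\ge1-2t^3\ge1-t/2$. The next factor is at least $1-3\varepsilon=1-6t$. The last is at least $1-\pi^2t/4\ge1-5t/2$. The product of the three is at least $1-9t$. ∎

### Proof of Theorem 3

The hypotheses imply $d\to\infty$ and $\rho\to1$. Write $T=T_{\bullet,r}$.

**Step 1 (upper bound).** On the subspace $\{a_0=\dots=a_{r-1}=0\}$, the functional $L$ has $\bullet$-norm $T$. By the Hahn–Banach theorem, it has an extension $L'$ of the same norm to all polynomials of degree at most $\beta$. Since $L-L'$ vanishes on the subspace,

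$$L-L'=\sum_{s<r}\lambda_sa_s$$

for numbers $\lambda_s$ that do not depend on $(n,d)$. By Lemma 2, the estimator $\sum_{s<r}\lambda_s\hat a_s$ has absolute bias at most $T$ and variance $O(d^r/n)$. Hence $\limsup R_\bullet\le T^2$.

**Step 2 (lower bound).** Let $F\in\mathcal F_{\bullet,r}$ attain $T$, and put $h=h_F/\max\{1,\|h_F\|_\bullet\}$. By (2) and (3), the denominator tends to one, so $Lh\to T$. Only the $e_s$ with $s\ge r$ occur in $h$. So (1) gives $m\|h\|_2^2=O(n/d^{r+1})\to0$. By (5), $\liminf R_\bullet\ge\lambda^2T^2$ for every $\lambda\in(0,1)$. ∎

### Proof of Theorem 4

**Step 1 (odd orders control the lower even orders).** Put

$$\omega_r=\bar p^{\,2r}M_r=\binom dr\kappa^{-r},\qquad \Omega=\sum_{r\le\bar\beta,\ r\text{ odd}}\omega_r .$$

Then $\Delta_r^2M_r=\delta_r^2\omega_r$. We have $\delta_r\in[1,2]$ for odd $r$ and $\delta_r\in[0,1]$ for even $r$. For $1\le r<d$,

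$$\frac{\omega_{r-1}\omega_{r+1}}{\omega_r^2}=\frac r{r+1}\cdot\frac{d-r}{d-r+1}\ge\frac14,$$

so $\omega_r\le\omega_{r-1}+\omega_{r+1}$. Also $\omega_0\le\omega_1$. It follows that

$$\sum_{0\le r<\bar\beta,\ r\text{ even}}\omega_r\le2\Omega,\qquad x^-\le\frac{6d\,\Omega}n. \tag{8}$$

**Step 2 (upper bound).** The zero estimator and SNIPE give $R_\infty\le\min\{4,x\}$. If $\bar\beta$ is odd, then $\delta_{\bar\beta}\ge1$, and this is already at most $4\Psi$.

Let $\bar\beta$ be even, so that $d\Omega/n\le x^-$. Exchanging treatment and control preserves $R_\infty$ and $\Psi$, so we may assume $p\le1/2$. Then $\Delta_r=\delta_r\bar p^{\,r}$ and $F(1)=\sum_r\bar p^{\,r}a_r(F)$. Hence

$$\tau=\delta_{\bar\beta}F(1)+\sum_{r=0}^{\bar\beta-1}(\delta_r-\delta_{\bar\beta})\,\bar p^{\,r}a_r(F).$$

Drop the first term and replace each $a_r(F)$ by $\hat a_r$. The resulting estimator has absolute bias at most $\delta_{\bar\beta}$.

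For odd $r$ we have $|\delta_r-\delta_{\bar\beta}|\le\delta_r$, and for even $r$ we have $|\delta_r-\delta_{\bar\beta}|\le1$. By Lemma 2 and (8), the variance is at most $x^-+2d\Omega/n\le3x^-$. Thus $R_\infty\le3x^-+\delta_{\bar\beta}^2$, and $R_{\ell_1}\le R_\infty\le4\Psi$.

**Step 3 (lower bound).** Let $\tilde e_r=\pm e_r/\bar p^{\,r}$, with the sign chosen so that $L\tilde e_r=\delta_r$. Then $\|\tilde e_r\|_\infty\le1$ and $\|\tilde e_r\|_2^2=1/\omega_r$. The function

$$h=\frac1\Omega\sum_{r\le\bar\beta,\ r\text{ odd}}\omega_r\tilde e_r$$

has $\|h\|_\infty\le1$, $Lh\ge1$ and $\|h\|_2^2=1/\Omega$. Apply (6) to $h$ and to $\tilde e_{\bar\beta}$, and use (8):

$$340R_\infty\ge\tfrac16\min\{1,x^-\},\qquad 340R_\infty\ge\min\{\delta_{\bar\beta}^2,\ x-x^-\}.$$

Therefore

$$\Psi\le\min\{1,x^-\}+\min\{\delta_{\bar\beta}^2,\ x-x^-\}\le2380\,R_\infty .$$

Since $(1+p)/\bar p\le3$, both test functions have coefficient mass at most $3^{\bar\beta}$. Dividing them by $3^{\bar\beta}$ and applying (6) again gives the bound for $R_{\ell_1}$. ∎
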